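# Sharp Growth of the Element-Wise Curvature in Sensor Selection with Gaussian and Bernoulli Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sensor selection for Kalman filtering is often certified through the element-wise curvature $\mathcal C_{\max}$ of the mean-square error (MSE) objective. For $n$ random sensors in dimension $m$, Hashemi, Ghasemi, Vikalo and Topcu bounded it by $O(\rho^3)$, where $\rho=\mathrm{SNR}\cdot n/m$. The best bound known to us is $O(\rho)$. We determine the true growth for the two ensembles that they consider. Assume equal noise variances, fixed SNR, a prior of bounded condition number, and $n/m\to\infty$. For Gaussian measurement vectors with $m\to\infty$, we prove that $\mathcal C_{\max}=(1+o(1))(\rho/12\pi)^{2/3}$ in probability. For Bernoulli vectors with $m\ge\log(n/m)$, we prove that $\mathcal C_{\max}=\rho^{1-\Theta(1/\log\log\rho)}$ with probability tending to one. The two ensembles therefore have different exponents. In the Gaussian case, dropping the assumption on the condition number raises the constant by a factor of at most $4^{2/3}$, and this factor is attained. The lower bounds show how far the curvature-based guarantee can be improved. They do not limit the performance of the algorithm itself.

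## I. Introduction

A fusion center that can read only a few nodes of a large network must decide which readings will most reduce its estimation error. Convex relaxation [2] and greedy selection [3] are the standard approaches. When the objective is submodular, the greedy method attains a fraction $1-1/e$ of the optimum [4], and a faster randomized variant attains nearly as much [5].

The reduction in MSE is not submodular, because a sensor can become more useful after other sensors have been read. The element-wise curvature $\mathcal C_{\max}$ is the largest factor by which this happens. Hashemi, Ghasemi, Vikalo and Topcu [1] used it to analyze randomized greedy selection, and obtained an approximation factor of order $1/\mathcal C_{\max}$. For Gaussian and Bernoulli measurement vectors they stated the high-probability bound $\mathcal C_{\max}\le(\kappa+O(\rho))^3$. Here $\kappa$ is the condition number of the prior covariance and $\rho=\mathrm{SNR}\cdot n/m$.

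Chamon, Pappas and Ribeiro [6, Theorem 3] proved a deterministic bound that gives $\mathcal C_{\max}\le\kappa+(1+o(1))\rho$ for both ensembles when $n/m\to\infty$. Related spectral bounds appear in [7]–[9]. These arguments use only extreme eigenvalues, so they cannot distinguish the two ensembles. We know of no earlier lower bound that grows with $\rho$ for either one.

In this paper, we give matching upper and lower bounds. Let the noise variances be equal, let the SNR be fixed, and let $n/m\to\infty$. With probability tending to one, the following statements hold.

| Measurement vectors | Further assumptions | $\mathcal C_{\max}$ |
|---|---|---|
| Gaussian | $m\to\infty$, $\kappa=o(\rho^{2/3})$ | $(1+o(1))(\rho/12\pi)^{2/3}$ |
| Gaussian | $m\to\infty$, least favorable prior | $(1+o(1))(\rho/3\pi)^{2/3}$ |
| Bernoulli | $m\ge\log(n/m)$, $\kappa=O(1)$ | $\rho^{1-\Theta(1/\log\log\rho)}$ |

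In these regimes, the exponent $3$ of [1] can be lowered to $2/3$ for Gaussian vectors and no further. For Bernoulli vectors the linear bound of [6] is not tight, but its exponent is optimal. The curvature diverges in both cases, even for a white prior.

The difference between the ensembles is arithmetic. The Bernoulli lower bound uses very ill-conditioned sign matrices, whose existence is due to Håstad [12] and Alon and Vu [13]. The Bernoulli upper bound uses an inverse Littlewood–Offord argument in the tradition of Halász [14] and Tao and Vu [15], together with the extreme-point method for threshold functions [16] (see also [17]). We prove the versions of these tools that we need and claim no novelty for them.

Section II sets up the model. Sections III and IV treat Gaussian and Bernoulli vectors. Section V draws the consequences for randomized greedy selection, and Section VI concludes.

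**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vectors $e_1,e_2,\dots$ form the standard basis, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $o_P$ and $O_P$ denote orders in probability. In asymptotic arguments, implied constants may depend on the parameters held fixed.

## II. System Model and Problem Formulation

### A. Motivating example: A sensor whose value increases

Take a two-dimensional state with identity prior covariance and unit noise variance, and let $L>1$. After a sensor with vector $(0,\sqrt{L-1})$ is read, the second coordinate is known accurately. A further sensor with vector $(0,1)$ then reduces the MSE by only about $L^{-2}$.

Suppose that we first also read a sensor with vector $(1,\sqrt L)$. This correlates the two errors, so the sensor $(0,1)$ now helps to estimate the first coordinate. By (1) below, its gain grows by a factor of at least $(L+4)/9$. We ask how well a random network can imitate this configuration.

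### B. System model

We consider one measurement update in the model of [1], with equal noise variances. The predicted error covariance $P\succ0$ is a deterministic $m\times m$ matrix. In a filter with fresh measurement vectors at each step, this amounts to conditioning on the past. Sensor $i\in[n]$ has measurement vector $h_i=g_i/\sqrt m$ and noise variance $\sigma^2$. The $g_i$ are independent, and are either $\mathcal N(0,I_m)$ (*Gaussian*) or uniform on $\{\pm1\}^m$ (*Bernoulli*).

The information matrix and the objective are
$$F_S=P^{-1}+\sigma^{-2}\sum_{i\in S}h_ih_i^\top,\qquad f(S)=\mathrm{Tr}(P-F_S^{-1}).$$
By [1, Proposition 1], the marginal gain of a sensor $j\notin S$ is
$$f_j(S)=f(S\cup\{j\})-f(S)=\frac{h_j^\top F_S^{-2}h_j}{\sigma^2+h_j^\top F_S^{-1}h_j}.\tag{1}$$

**Definition 1.** The maximum element-wise curvature is
$$\mathcal C_{\max}=\max\{f_j(T)/f_j(S):\ S\subsetneq T\subset[n],\ j\in[n]\setminus T\}.$$

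We write
$$\tau=\mathrm{SNR}=\frac{\lambda_{\max}(P)}{\sigma^2},\qquad\kappa=\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)},\qquad\alpha=\frac nm,\qquad\rho=\tau\alpha,$$
and normalize the information matrix as
$$A_S=\lambda_{\max}(P)F_S=A_\emptyset+\Sigma_S,\qquad\Sigma_S=\frac\rho n\sum_{i\in S}g_ig_i^\top.$$
The extreme eigenvalues of $A_\emptyset$ are $1$ and $\kappa$. The next proposition reduces the curvature to a ratio of two norms.

**Proposition 1.** *Let $S\subset T$, $j\notin T$ and $R=\|A_T^{-1}g_j\|/\|A_S^{-1}g_j\|$. Then*
$$R^2\le\frac{f_j(T)}{f_j(S)}\le R^2+\frac{\tau\|g_j\|^2}m.\tag{2}$$
*Moreover, there are a unit vector $\hat x$ and a nonzero vector $w$ such that*
$$\|A_Tw\|=1,\qquad\|A_\emptyset w\|\le\sqrt\kappa,\qquad\|w\|^2+\frac\rho n\sum_{i\in T}(g_i^\top w)^2\le\|w\|\le1,\tag{3}$$
*and, with $q_i=\frac\rho n(g_i^\top w)(g_i^\top\hat x)$,*
$$R\le1-\sum_{i\in T\setminus S}q_i,\qquad R\le\sqrt\kappa+\sum_{i\in S}q_i.\tag{4}$$

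*Proof.* See Appendix A. ∎

## III. Curvature for Gaussian Measurement Vectors

We first record the standard inequalities used in the paper.

**Lemma 1.**

(a) *(Bernstein [18, Theorem 2.10]) Let $X\ge0$ satisfy $\mathbb EX^p\le\frac{p!}2Vb^{p-2}$ for all integers $p\ge2$. The average of $n$ independent copies of $X$ exceeds $\mathbb EX+\sqrt{2Vs/n}+bs/n$ with probability at most $e^{-s}$.*

(b) *(Sample moments [19, Chapter 4]) Take $N\ge m$ i.i.d. vectors in $\mathbb R^m$ with sub-Gaussian norm at most $B$. With probability at least $1-4e^{-m}$, their sample mean and sample second-moment matrix are within $C_B\sqrt{m/N}$ of their expectations.*

(c) *(Uniform convergence [19, Chapter 8]) For a class of sets of VC dimension $d$, the expected largest deviation of the empirical frequencies of $n$ i.i.d. points from their probabilities is at most $C\sqrt{d/n}$.*

(d) *(Kolmogorov–Rogozin [20]) If $g$ is uniform on $\{\pm1\}^m$, then $\Pr\{|g^\top w|\le1\}\le C(\sum_i\min\{w_i^2,1\})^{-1/2}$.*

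The extremal sets consist of the sensors whose vectors lie in a thin wedge. Let $\xi_i$ and $z_i$ be the first two coordinates of $g_i$, and let $z$ be standard normal.

**Lemma 2.** *Let the $g_i$ be Gaussian, let $\tau$ be fixed, and let $m,\alpha\to\infty$. Fix $Z,\lambda>0$ and a bounded interval $\mathcal J$ of positive length. Put*
$$\omega=\frac{\mathbb E[|z|^3;|z|\le Z]}{\sqrt{2\pi}},\qquad t=\Big(\frac{\omega\rho}\lambda\Big)^{1/3},\qquad\Theta=\mathrm{diag}(1,t^{-1},\dots,t^{-1}).$$
*Among a fixed set of $(1-o(1))n$ indices, let $W_{\mathcal J}$ consist of those with $|z_i|\le Z$ and $t\xi_i/z_i\in\mathcal J$. Then, in spectral norm,*
$$\Theta\Sigma_{W_{\mathcal J}}\Theta=\lambda\,\mathrm{diag}\left(\int_{\mathcal J}\begin{pmatrix}r^2&r\\r&1\end{pmatrix}dr,\ \chi|\mathcal J|\,I_{m-2}\right)+o_P(1),$$
*where $\chi>0$ depends only on $Z$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let the $g_i$ be Gaussian.*

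(i) *Let $n\ge m\ge2$ and $\ell=\log(2+\alpha+\rho)$. For any $P$ and $\sigma$, with probability at least $1-C/n$,*
$$\sqrt{\mathcal C_{\max}}\le\min\left\{\Big(\frac\rho{12\pi}\Big)^{1/3}+\sqrt\kappa,\ \Big(\frac\rho{3\pi}\Big)^{1/3}\right\}+C\sqrt{1+\tau\ell}.$$

(ii) *Let $\tau$ be fixed and $m,\alpha\to\infty$. If $\kappa=o(\rho^{2/3})$, then $\mathcal C_{\max}/(\rho/12\pi)^{2/3}\to1$ in probability.*

(iii) *Let $\tau$ be fixed and $m,\alpha\to\infty$. If $P$ is proportional to $\mathrm{diag}(1,\rho^{-3/4},\dots,\rho^{-3/4})$, then $\mathcal C_{\max}/(\rho/3\pi)^{2/3}\to1$ in probability.*

*Proof.* **Upper bound.** We first remove the maximization over subsets. Let $\psi(a,b)=(a(b-a))_+$, so that $ab\le a^2+\psi(a,b)$. For $t>0$ define
$$\Psi_t=\sup_{v,u}\frac1n\sum_{i=1}^n\psi(t\,g_i^\top v,\ g_i^\top u),$$
where $(v,u)$ ranges over orthonormal pairs.

Take $w$ and $\hat x$ from Proposition 1. Put $v=w/\|w\|$ and write $\hat x=\lambda_1v+\lambda_2u$, with $u\perp v$ a unit vector, $|\lambda_1|\le1$ and $0\le\lambda_2\le1$. For either sign,
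$$\pm(g^\top v)(g^\top\hat x)\le(t+1)(g^\top v)^2+t^{-1}\psi(t\,g^\top v,\ \pm g^\top u).$$
Let $Q=\frac\rho n\sum_{i\in T}(g_i^\top v)^2$. By (3), $\|w\|(1+Q)\le1$. The first inequality in (4) therefore gives
$$R\le1+\frac{(t+1)Q+\rho\Psi_t/t}{1+Q}\le1+\max\{t+1,\ \rho\Psi_t/t\}.\tag{5}$$
The sum of the two inequalities in (4) gives, in the same way,
$$2R\le1+\sqrt\kappa+\max\{t+1,\ 2\rho\Psi_t/t\}.\tag{6}$$

Next we bound $\Psi_t$. Let $\xi,z$ be independent standard normals. The function $\psi(t\xi,z)$ vanishes unless $t\xi$ lies between $0$ and $z$, and it is at most $z^2/4$. The density of $\xi$ is at most $1/\sqrt{2\pi}$. Hence
$$\mathbb E\psi\le\frac{\mathbb E|z|^3}{6t\sqrt{2\pi}}=\frac1{3\pi t},\qquad\mathbb E\psi^p\le\frac{\mathbb E|z|^{2p+1}}{4^p\,t\sqrt{2\pi}}=\frac{p!\,2^{-p}}{\pi t}.$$
So Lemma 1(a) applies with $V=1/(2\pi t)$ and $b=1/2$.

For $\nu\in\{1,2\}$, set $t_\nu=(\nu\rho/3\pi)^{1/3}$ and $t=t_\nu+\sqrt{\tau\ell}$. Choose an $\eta$-net of the orthonormal pairs, with $\eta=1/(\alpha(t+1))$. It has at most $(4/\eta)^{2m}\le e^{Cm\ell}$ points. Both partial derivatives of $\psi(a,b)$ are bounded in modulus by $|b|$, so
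$$|\psi(a,b)-\psi(a',b')|\le(|b|+|b'|)(|a-a'|+|b-b'|).$$
Except with probability $C/n$, we have $\|\frac1n\sum_ig_ig_i^\top\|\le C$. On this event, Cauchy–Schwarz shows that passing to the net changes the average in $\Psi_t$ by at most $C/\alpha$.

Apply Lemma 1(a) on the net with $s=Cm\ell$, and note that $m\ell\ge\log n$. With probability at least $1-C/n$,
$$\Psi_t\le\frac1{3\pi t}+C\sqrt{\frac\ell{\alpha t}}+\frac{C\ell}\alpha,\qquad\text{and hence}\qquad\frac{\nu\rho\Psi_t}t\le t_\nu+C\sqrt{\tau\ell}.$$
Use $\nu=1$ in (5) and $\nu=2$ in (6), observing that $t_2/2=(\rho/12\pi)^{1/3}$. Finally, $\max_j\|g_j\|^2\le C(m+\log n)\le Cm\ell$ except with probability $1/n$. Now (2) proves (i), and with it the upper bounds in (ii) and (iii).

**Choice of the test sensor.** Rotate coordinates so that $A_\emptyset=\mathrm{diag}(1,A')$, and write $g_i=(\xi_i,\zeta_i)$. Set aside $\lfloor n\rho^{-1/8}\rfloor$ sensors, and let $j$ be the one among them with the smallest $|\xi_j|$. Then $|\xi_j|=O_P(\rho^{-7/8})$, while $\|\zeta_j\|\to\infty$ in probability.

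Condition on the sensors set aside, and rotate the last $m-1$ coordinates so that
$$g_j/\|\zeta_j\|=e_2+o_P(\rho^{-3/4}).$$
The remaining vectors are still independent standard Gaussians, and we form the sets $W_{\mathcal J}$ from them. Since $A_S,A_T\succeq I$, replacing $g_j/\|\zeta_j\|$ by $e_2$ changes the two norms defining $R$ by $o_P(\rho^{-3/4})$. This is negligible in the estimates below. We therefore study $x=A_S^{-1}e_2$ and $y=A_T^{-1}e_2$.

**Lower bound in (ii).** Fix $Z$, take $\lambda=3$, and let
$$S=W_{[-1/2,\,1/2]},\qquad T=W_{[-1/2,\,3/2]}.$$
Since $\kappa=o(t^2)$, we have $\Theta A_\emptyset\Theta=e_1e_1^\top+o(1)$. Lemma 2 gives, up to $o_P(1)$,
$$\Theta A_S\Theta=\mathrm{diag}\left(\begin{pmatrix}5/4&0\\0&3\end{pmatrix},\,3\chi I\right),\qquad\Theta A_T\Theta=\mathrm{diag}\left(\begin{pmatrix}9/2&3\\3&6\end{pmatrix},\,6\chi I\right).$$
Inverting these matrices yields
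$$y_1=-\frac{1+o_P(1)}{6t},\qquad\|(x_2,\dots,x_m)\|=\frac{1+o_P(1)}{3t^2}.$$

The coordinate $x_1$ needs a finer estimate. Write
$$A_S=\begin{pmatrix}a&b^\top\\b&D\end{pmatrix},\qquad b=\frac\rho n\sum_{i\in S}\xi_i\zeta_i,$$
and let $d$ be the first column of $D^{-1}$. The Schur complement $a-b^\top D^{-1}b$ is at least $1$, so $|x_1|\le|b^\top d|$.

Condition on all the $|\xi_i|$ and $\zeta_i$. These determine $S$ and $D$, and leave the signs of the $\xi_i$ independent and uniform. Then $b^\top d$ has mean zero and variance
$$\frac{\rho^2}{n^2}\sum_{i\in S}\xi_i^2(\zeta_i^\top d)^2\le\frac\tau m\cdot\frac{Z^2}{4t^2}\cdot d^\top Dd=O_P\Big(\frac1{mt^4}\Big).$$
Thus $x_1=o_P(t^{-2})$ and $R\ge(1-o_P(1))\,t/2$. Here $(t/2)^3=\omega\rho/24$, and $\omega\to2/\pi$ as $Z\to\infty$. Since $Z$ is arbitrary, (2) proves (ii).

**Lower bound in (iii).** Now $A_\emptyset=\mathrm{diag}(1,\kappa I)$ with $\kappa=\rho^{3/4}$. Take $\lambda=6$, $S=\emptyset$ and $T=W_{[0,1]}$. Then $\|x\|=1/\kappa$. Partition $A_T$ into blocks $a,b,D$ as above. Lemma 2 and $t^2=o(\kappa)$ give
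$$a=3+o_P(1),\qquad b=t\big((3,0,\dots,0)^\top+o_P(1)\big),\qquad D=\kappa(I+o_P(1)).$$
Block inversion yields $y_1=-(1+o_P(1))\,t/\kappa$, so $R\ge(1-o_P(1))\,t$. Since $t^3=\omega\rho/6$, letting $Z\to\infty$ proves (iii). ∎

*Remark 1:* In [1], small curvature is tied to a well-conditioned prior. For Gaussian vectors in the limit of Theorem 1, conditioning matters little. No prior raises the curvature above its white-prior value by more than a factor $4^{2/3}+o(1)\approx2.52$.

## IV. Curvature for Bernoulli Measurement Vectors

A Gaussian vector lies within $\delta$ of a hyperplane through the origin with probability of order $\delta$. Sign vectors behave differently. A given sign pattern on $k$ coordinates occurs with probability $2^{-k}$, yet $k$ linearly independent patterns can all lie within $k^{-\Omega(k)}$ of such a hyperplane.

Lemma 3 supplies these patterns at any required scale. Lemma 4 will show that nothing much better is possible.

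**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For every power of two $r\ge2$ and every integer $0\le q\le r-1$, there is an invertible $M\in\{\pm1\}^{4r\times4r}$ with*
$$r^{q-C_1}\le\|M^{-1}\|\le r^{q+C_1}.$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ be an integer, let $b>0$, and suppose that $\Pr\{|g^\top w|\le b\}\ge2^{-k}$ for $g$ uniform on $\{\pm1\}^m$. Then there are vectors $u$ and $w''$, with $\|u\|\le k^{C_0k}b$, such that every sign vector $g$ with $|g^\top w''|\le2^k\|w''\|$ satisfies*
$$(g^\top u)(g^\top w)\ge0,\qquad\text{and}\qquad g^\top u=g^\top w\ \text{ if }\ |g^\top w|\le b.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let the $g_i$ be Bernoulli, let $\tau$ be fixed and $\kappa$ bounded, and let $\alpha\to\infty$ with $m\ge\log\alpha$. There are absolute constants $c,C>0$ such that, with probability tending to one,*
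$$\rho^{1-C/\log\log\rho}\le\mathcal C_{\max}\le\rho^{1-c/\log\log\rho}.$$
*The upper bound does not require $m\ge\log\alpha$.*

*Proof.* **Lower bound.** Let $r$ be the least power of two with $r^r\ge\rho$, and put
$$k=4r,\qquad N=\lfloor n2^{-k-2}\rfloor,\qquad L=\rho N/n.$$
Then $k=\Theta(\log\rho/\log\log\rho)=o(m)$, and $L$ has order $\rho2^{-k}$.

Let $q$ be the largest integer with $r^{q+C_1}\le\sqrt L$. For large $\rho$ we have $C_1\le q\le r/2$. Lemma 3 gives a $k\times k$ sign matrix $M$ whose least singular value $\delta\le1$ satisfies
$$\sqrt L\,r^{-2C_1-1}\le1/\delta\le\sqrt L.\tag{7}$$
Let $v$ be a unit vector with $\|M^\top v\|=\delta$. Order the rows $M_1,\dots,M_k$ so that $|v_1|\ge k^{-1/2}$.

The test sensor is $j=n$, and we condition on $g_n$. Split each vector as $g_i=(g_i',g_i'')$ with $g_i'\in\{\pm1\}^k$. After changing the signs of some columns of $M$, we may assume that $g_n=(M_1,a)$. Put $\hat a=a/\|a\|$.

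Assign labels to the sensors $i<n$ as follows. Sensor $i$ has label $l\ge2$ if $g_i'=M_l$. It has label $1$ if $g_i'=M_1$ and $a^\top g_i''<0$, where the case $a^\top g_i''=0$ is decided by an independent fair coin. Each label has probability at least $2^{-k-1}$. By the Chernoff bound, all labels occur at least $N$ times with probability tending to one. Let $T_l$ consist of the first $N$ sensors with label $l$, and set
$$S=T_1,\qquad T=T_1\cup\dots\cup T_k.$$

Given the labels, the vectors $g_i''$ with $i\in T$ are independent. They are uniform for the labels $l\ge2$. For label $1$, their law has density at most $2$ with respect to the uniform law, so it is sub-Gaussian with an absolute constant. By symmetry it has second-moment matrix $I$ and mean $-\theta\hat a$. Here $\theta$ is the mean of $|\hat a^\top g''|$ under the uniform law, so $\theta\to\sqrt{2/\pi}$.

Let $\mu_l$ and $D_l$ be the sample mean and sample covariance of the $g_i''$ over $T_l$. Since $m/N=\tau/L$ and $ke^{-m}\to0$, Lemma 1(b) shows that, with probability tending to one,
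$$\|\mu_1+\theta\hat a\|\le\eta,\qquad\|\mu_l\|\le\eta\ \ (l\ge2),\qquad\tfrac14I\preceq D_l\preceq2I\ \ (l\ge1),\tag{8}$$
where $\eta=O(L^{-1/2})$.

We first bound $\|A_S^{-1}g_n\|$ from above. We have
$$\Sigma_S=L\big[(M_1,\mu_1)(M_1,\mu_1)^\top+\mathrm{diag}(0,D_1)\big].$$
Define $x^0=(x',x'')$ by
$$x''=D_1^{-1}(a-\mu_1)/L,\qquad x'=M_1(L^{-1}-\mu_1^\top x'')/k.$$
Then $\Sigma_Sx^0=g_n$ and $\|x^0\|=O(\sqrt m/L)$. Since $A_S^{-1}g_n=x^0-A_S^{-1}A_\emptyset x^0$, it follows that
$$\|A_S^{-1}g_n\|=O(\sqrt m/L).\tag{9}$$

We now bound $y=A_T^{-1}g_n$ from below. Let $U$ be the matrix with rows $\mu_l^\top$, and let $D=\sum_lD_l$. Then
$$\Sigma_T=L\,\Phi^\top\mathrm{diag}(I,D)\,\Phi,\qquad\Phi=\begin{pmatrix}M&U\\0&I\end{pmatrix}.$$
By (8), $\|U\|=O(1)$ and $\|\Phi^{-1}\|=O(1/\delta)$. By (7), $\|\Sigma_T^{-1}\|=O(1/(L\delta^2))=O(1)$. Hence the vector
$$y^0=\Sigma_T^{-1}g_n=y+\Sigma_T^{-1}A_\emptyset y$$
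satisfies $\|y^0\|=O(\|y\|)$.

Write $y^0=(y',y'')$. Since $g_n=\Phi^\top(e_1,a-\mu_1)$, we have $L(My'+Uy'')=e_1$ and $LDy''=a-\mu_1$. By (8),
$$LMy'=e_1-UD^{-1}(a-\mu_1)=\gamma e_1+O(\eta\sqrt m),$$
where
$$\gamma=1+\theta(\|a\|+\theta)\,\hat a^\top D^{-1}\hat a\ge c\sqrt m/k.$$
Take the inner product with $v$, and use $\eta k^{3/2}\to0$. This gives $L\delta\|y'\|\ge c\sqrt m\,k^{-3/2}$. Together with (9), it shows that $R=\Omega(k^{-3/2}/\delta)$. By (2) and (7),
$$\mathcal C_{\max}\ge L\,r^{-O(1)}=\rho\,2^{-O(k)},$$
which is the claimed lower bound.

**Upper bound.** With probability tending to one, the following two statements hold. First, for all $\mathcal I\subseteq[n]$ and all unit vectors $x$,
$$\frac1n\sum_{i\in\mathcal I}(g_i^\top x)^2\le C\Big(\alpha^{-1}+\sqrt{|\mathcal I|/n}\Big).\tag{10}$$
Second, for all $x\in\mathbb R^m$ and $b\ge0$,
$$\Big|\tfrac1n\#\{i:|g_i^\top x|\le b\}-\Pr\{|g^\top x|\le b\}\Big|\le\alpha^{-1/3}.\tag{11}$$

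Statement (11) follows from Lemma 1(c) and Markov's inequality, since slabs have VC dimension $O(m)$. For (10), fix $x$ and a set $\mathcal I$ of size $l$. As $\mathbb E\exp((g^\top x)^2/4)\le\sqrt2$, the sum over $\mathcal I$ exceeds $4(l+s)$ with probability at most $e^{-s}$. Take $s=3m+3l\log(en/l)$, and apply a union bound over all $\mathcal I$ and a $1/4$-net of the sphere with at most $9^m$ points. The total failure probability is at most $1/n$. Passing from the net to the sphere costs a factor $2$, and $(l/n)\log(en/l)\le2\sqrt{l/n}$. This gives (10).

Now let $k$ be the largest integer with $2^kk^{C_0k}\le\rho^{1/24}$, so that $k=\Theta(\log\rho/\log\log\rho)$. Put $b=2^k/\sqrt\rho$. Fix any $S,T,j$, take $w$, $\hat x$ and $q_i$ from Proposition 1, and write $s_i=g_i^\top w$. For every $\mathcal I\subseteq T$, Cauchy–Schwarz, (3) and (10) give
$$\sum_{i\in\mathcal I}|q_i|\le C\sqrt\rho\,\min\left\{\Big(\frac\rho n\sum_{i\in\mathcal I}s_i^2\Big)^{1/2},\ \alpha^{-1/2}+\Big(\frac{|\mathcal I|}n\Big)^{1/4}\right\}.\tag{12}$$
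We claim that
$$\sum_{i\in T}|q_i|=O(\sqrt\rho\,2^{-k/4}).\tag{13}$$
By (3), the set $T_+=\{i\in T:|s_i|>b\}$ has at most $4^{-k}n$ elements. There are two cases.

*Case 1: $\Pr\{|g^\top w|\le b\}<2^{-k}$.* Then (11) gives $|T|\le3\cdot2^{-k}n$ for large $\rho$, and (12) gives (13).

*Case 2: $\Pr\{|g^\top w|\le b\}\ge2^{-k}$.* Lemma 4 provides $u$ and $w''$ with $\|u\|\le\rho^{-1/2+1/24}$. Let
$$X=\{i\in T:|g_i^\top w''|>2^k\|w''\|\},\qquad T_0=T\setminus(T_+\cup X).$$
By Hoeffding's inequality and (11),
$$|X|/n\le2e^{-4^k/2}+\alpha^{-1/3}\le2\alpha^{-1/3}$$
for large $\rho$. The product $s_i(g_i^\top u)$ is nonnegative on $T\setminus X$ and equals $s_i^2$ on $T_0$. Therefore
$$\frac\rho n\sum_{i\in T_0}s_i^2\le u^\top(A_T-A_\emptyset)w+\frac\rho n\sum_{i\in X}|s_i||g_i^\top u|.$$
By (3), the first term on the right is at most $(1+\sqrt\kappa)\|u\|$. By Cauchy–Schwarz, (3) and (10), the second is at most $C\|u\|\sqrt\rho\,\alpha^{-1/12}$. The right-hand side is thus $O(\rho^{-1/24})$. Apply the first bound in (12) to $T_0$ and the second to $T_+\cup X$. This proves (13).

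Finally, (2), (4) and $\|g_j\|^2=m$ give $\mathcal C_{\max}=O(\rho\,2^{-k/2})$. ∎

## V. Implications for Randomized Greedy Sensor Selection

Theorem 2 of [1] certifies, for the randomized greedy algorithm with sampling parameter $\epsilon$, the expected approximation factor
$$a_\epsilon=1-e^{-1/\bar c}-\epsilon^\beta/\bar c,\qquad\bar c=\max\{\mathcal C_{\max},1\},$$
where $\beta\ge1$ is determined by the sample size. For fixed $\epsilon\in(0,1)$ and $\bar c\to\infty$, this equals $(1-\epsilon^\beta+o(1))/\bar c$. Our theorems therefore evaluate the best certificate of this form.

**Corollary 1.** *Fix $\epsilon\in(0,1)$. Under the assumptions of Theorem 1(ii),*
$$a_\epsilon=(1-\epsilon^\beta+o_P(1))\,(12\pi/\rho)^{2/3}.$$
*Under the assumptions of Theorem 2, with probability tending to one,*
$$a_\epsilon=\rho^{-1+\Theta(1/\log\log\rho)}.$$

In particular, no sharper estimate of $\mathcal C_{\max}$ can keep this certificate bounded away from zero as the network grows.

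*Remark 2:* Corollary 1 concerns the certificate and not the algorithm. Harshaw, Feldman, Ward and Karbasi [10] showed that the submodularity ratio, a weaker notion of diminishing returns, is at least $(1+\tau\max_j\|h_j\|^2)^{-1}$. Indeed, for disjoint $S$ and $O$, the inequality $A_S^{-1}-A_{S\cup O}^{-1}\preceq A_S^{-1}\Sigma_OA_S^{-1}$ and (1) give
$$f(S\cup O)-f(S)\le\Big(1+\tau\max_j\|h_j\|^2\Big)\sum_{j\in O}f_j(S).$$
For Bernoulli vectors the factor on the right is $1+\tau$. Randomized greedy selection with small $\epsilon$ then retains a constant approximation factor [11]. So on a typical instance of Theorem 2, the two measures of weak submodularity differ by a factor $\rho^{1-o(1)}$.

*Remark 3:* The sets in our lower bounds contain only $o(n)$ sensors, but many more than $m$. The results do not determine the curvature restricted to sets of size $O(m)$.

## VI. Conclusion

We determined the growth of the element-wise curvature of the MSE objective in large random networks with equal noise variances, fixed SNR and a well-conditioned prior. Under the growth conditions on $m$ stated in the theorems, it is asymptotic to $(\rho/12\pi)^{2/3}$ for Gaussian vectors and equals $\rho^{1-\Theta(1/\log\log\rho)}$ for Bernoulli vectors. The Gaussian value comes from thin wedges, and the Bernoulli value from nearly singular sign patterns. The constant in the Bernoulli exponent remains open, as does the sharp behavior when the SNR grows quickly with $n/m$.

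## Appendix A: Proof of Proposition 1

Let $g=g_j$, $x=A_S^{-1}g$ and $y=A_T^{-1}g$. By (1),
$$\frac{f_j(T)}{f_j(S)}=R^2\,\frac{1+(\tau/m)g^\top x}{1+(\tau/m)g^\top y}.$$
Since $I\preceq A_S\preceq A_T$, we have
$$\|y\|^2\le g^\top y\le g^\top x\le\|g\|\|x\|.$$
The middle inequality gives the lower bound in (2). The whole chain gives $R^2g^\top x\le\|g\|^2$, and hence the upper bound.

Set $\hat x=x/\|x\|$ and $w=A_T^{-1}y/\|y\|$. Then $\|A_Tw\|=1$ and $\|w\|\le1$. The inequality $w^\top A_Tw\le\|w\|$ gives the last part of (3). It also gives $\|A_\emptyset w\|^2\le\kappa\,w^\top A_\emptyset w\le\kappa$.

Finally, $y=A_T^{-1}A_Sx$ implies
$$R=w^\top A_S\hat x=w^\top A_T\hat x-\sum_{i\in T\setminus S}q_i=w^\top A_\emptyset\hat x+\sum_{i\in S}q_i.$$
Together with (3), this proves (4). ∎

## Appendix B: Proof of Lemma 2

Let $\tilde g_i=t\Theta g_i$, which is $g_i$ with its first coordinate multiplied by $t$. Then
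$$\Theta\Sigma_{W_{\mathcal J}}\Theta=\frac\rho{nt^2}\sum_{i\in W_{\mathcal J}}\tilde g_i\tilde g_i^\top.$$
Let $\mathcal W$ be the event $\{|z|\le Z,\ t\xi/z\in\mathcal J\}$. Substitute $\xi=rz/t$. The density of $\xi$ tends to $1/\sqrt{2\pi}$ uniformly on $\mathcal W$, so for $p=0,1,2$,
$$\mathbb E[(t\xi)^pz^{2-p};\mathcal W]=\frac\omega t\Big(\int_{\mathcal J}r^p\,dr+o(1)\Big),\qquad\Pr(\mathcal W)=\frac{\omega\chi}t\big(|\mathcal J|+o(1)\big),$$
where $\chi=\mathbb E[|z|;|z|\le Z]/\mathbb E[|z|^3;|z|\le Z]$. The other coordinates are independent standard normals. Since $\rho\omega/t^3=\lambda$, the expectation has the stated form.

The size of $W_{\mathcal J}$ is binomial with mean of order $n/t$, and $n/(tm)\to\infty$. Given $W_{\mathcal J}$, its vectors $\tilde g_i$ are i.i.d. Their first two coordinates are bounded, so their sub-Gaussian norm is $O(1)$. Lemma 1(b) completes the proof. ∎

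## Appendix C: Proof of Lemma 3

Let $H$ and $H'$ be Hadamard matrices of orders $r$ and $2r$. Let $J$ be the $r\times r$ matrix with ones at $(i+1,i)$ for $1\le i\le q$ and zeros elsewhere. Since $H^\top H=rI$,
$$Y:=\begin{pmatrix}I&JH^\top\\H&I\end{pmatrix}=\begin{pmatrix}I&JH^\top\\0&I\end{pmatrix}\begin{pmatrix}I-rJ&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\H&I\end{pmatrix}.$$
The entries of $Y$ lie in $\{0,\pm1\}$. Let $\bar Y$ be the zero-one matrix marking the zeros of $Y$, and define the sign matrix
$$M:=\begin{pmatrix}Y+\bar Y&Y-\bar Y\\H'&-H'\end{pmatrix}=\begin{pmatrix}I&\bar Y\\0&H'\end{pmatrix}\begin{pmatrix}Y&0\\0&I\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$
In each factorization, the two outer factors and their inverses have norm $r^{O(1)}$. The matrix $(I-rJ)^{-1}=\sum_{i=0}^qr^iJ^i$ has norm between $r^q$ and $2r^q$. The lemma follows. ∎

## Appendix D: Proof of Lemma 4

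By scaling, assume that $b=1$. Steps 1–3 find a matrix $B\in\mathbb Z^{m\times d}$ of rank $d\le k$ such that
$$\det(B^\top B)\le k^{Ck},\qquad\mathrm{dist}(w,\mathrm{range}\,B)\le k^{Ck}.\tag{14}$$
We allow $d=0$, and give determinants and volumes in dimension zero the value $1$. Step 4 constructs $u$.

**Step 1: Reduction to $k$ dimensions.** We use a maximal dissociated set, as in [15]. Let $J\subseteq[m]$ be maximal subject to
$$\Big|\sum_{j\in J}c_jw_j\Big|>1\quad\text{for every nonzero }c\in\{0,\pm1\}^J.$$
Given the signs outside $J$, at most one sign pattern on $J$ puts $g^\top w$ in $[-1,1]$. Hence $r:=|J|\le k$.

By maximality, each $i\notin J$ has a vector $c_i\in\{0,\pm1\}^J$ with $|w_i-c_i^\top w_J|\le1$. Take $c_i=0$ if $|w_i|\le1$, and let $c_i$ be the corresponding basis vector if $i\in J$. Let $Y$ be the matrix with rows $c_i^\top$. Then
$$w=\bar w+e,\qquad\bar w=Yw_J,\qquad|e_i|\le\min\{|w_i|,1\}.$$
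Lemma 1(d) gives $\|e\|\le C2^k$. If $r=0$, then (14) holds with $d=0$, so assume that $r\ge1$.

Let $W=\mathrm{range}\,Y$, and let $\Pi_W$ be the orthogonal projection onto $W$. Since $Y$ contains an identity block, $Y^\top\mathbb Z^m=\mathbb Z^r$. So $\Lambda=\Pi_W\mathbb Z^m=Y(Y^\top Y)^{-1}\mathbb Z^r$ is a lattice in $W$, with $\det\Lambda=\det(Y^\top Y)^{-1/2}$.

**Step 2: Point probabilities.** The vector $\Pi_Wg$ determines, and is determined by, the integer vector $Y^\top(g+\mathbf 1)/2$. Fourier inversion, as in [14], gives for every $z$
$$\Pr\{\Pi_Wg=z\}\le\int_{[0,1]^r}\prod_i|\cos(\pi c_i^\top\xi)|\,d\xi\le\int_{[0,1]^r}e^{-2Q(\xi)}\,d\xi,$$
where $Q(\xi)=\sum_i\mathrm{dist}(c_i^\top\xi,\mathbb Z)^2$.

Divide $[0,1]^r$ into $(2r)^r$ cubes of side $1/(2r)$. In one such cube, let $\xi_0$ minimize $Q$. Every $\xi$ in the cube has $|c_i^\top(\xi-\xi_0)|\le1/2$ for all $i$. Hence
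$$\|Y(\xi-\xi_0)\|^2=Q(\xi-\xi_0)\le2Q(\xi)+2Q(\xi_0)\le4Q(\xi).$$
Bounding the integral over each cube by a Gaussian integral, we obtain
$$\Pr\{\Pi_Wg=z\}\le(2r\sqrt{2\pi})^r\det\Lambda.\tag{15}$$

**Step 3: Counting lattice points.** Put $b_1=1+2^{k+1}\|e\|\le C4^k$. By Chebyshev's inequality, $|g^\top e|>2^{k+1}\|e\|$ has probability at most $4^{-k-1}$. By Hoeffding's inequality in an orthonormal basis of $W$, the event $\|\Pi_Wg\|>3k$ has probability at most $2ke^{-9k/2}$. Therefore, with probability at least $2^{-k-1}$, the point $\Pi_Wg$ lies in
$$\mathcal Z=\{z\in\Lambda:\ \|z\|\le3k,\ |\bar w^\top z|\le b_1\}.$$
By (15),
$$|\mathcal Z|\det\Lambda\ge k^{-Ck}.\tag{16}$$

Let $U=\mathrm{span}\,\mathcal Z$, $s=\dim U$ and $\Lambda_U=\Lambda\cap U$. Let $\mathcal K=\{z\in U:\|z\|\le3k,\ |\bar w^\top z|\le b_1\}$. The parallelepiped spanned by $s$ linearly independent points of $\mathcal Z$ lies in $s\mathcal K$ and contains a fundamental domain of $\Lambda_U$. The translates of this domain by $\mathcal Z$ are disjoint and lie in $(s+1)\mathcal K$. Enclosing $\mathcal K$ in a box, we get
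$$|\mathcal Z|\det\Lambda_U\le(s+1)^s\,\mathrm{vol}\,\mathcal K\le\frac{(s+1)^s(6k)^s}{\max\{1,\|\Pi_U\bar w\|/b_1\}}.$$
With $\mathcal H=\det\Lambda_U/\det\Lambda$, this and (16) give
$$\mathcal H\cdot\max\{1,\|\Pi_U\bar w\|/b_1\}\le k^{Ck}.\tag{17}$$

Let $V=W\cap U^\perp$. The lattice $\Pi_V\Lambda=\Pi_V\mathbb Z^m$ has determinant $1/\mathcal H$. Its dual lattice in $V$ is $V\cap\mathbb Z^m$, which therefore has determinant $\mathcal H$. Let the columns of $B$ be a basis of $V\cap\mathbb Z^m$. Then $\det(B^\top B)=\mathcal H^2$ is a positive integer, so $\mathcal H\ge1$. Since $\mathrm{dist}(w,V)\le\|e\|+\|\Pi_U\bar w\|$, inequality (17) proves (14).

**Step 4: An extreme point.** Write $w=w'+w''$ with $w'\in\mathrm{range}\,B$ and $\|w''\|\le k^{Ck}$. If $d=0$, take $u=w$. Otherwise put $\Gamma=1+2^k\|w''\|$. Consider the polyhedron of all $p\in\mathbb R^d$ that satisfy, for every sign vector $g$,
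$$\begin{cases}g^\top Bp=g^\top w'&\text{if }|g^\top w'|\le\Gamma,\\ \mathrm{sign}(g^\top w')\,g^\top Bp\ge\Gamma&\text{if }|g^\top w'|>\Gamma.\end{cases}$$
It contains the solution of $Bp=w'$. It contains no line, because the vectors $B^\top g$ span $\mathbb R^d$. So it has a vertex $p$. At this vertex there are sign vectors $g^{(1)},\dots,g^{(d)}$ such that the $B^\top g^{(i)}$ are linearly independent and $|(g^{(i)})^\top Bp|\le\Gamma$.

For any $m\times d$ sign matrix $G$, the Cauchy–Binet formula, Hadamard's inequality and the integrality of $B$ give
$$|\det(B^\top G)|\le d^{d/2}\sum_{|\mathcal I|=d}|\det B_{\mathcal I}|\le d^{d/2}\det(B^\top B)\le k^{Ck}.$$
By Cramer's rule, whose denominator here is a nonzero integer, every $B^\top g$ is a linear combination of the $B^\top g^{(i)}$ with coefficients of modulus at most $k^{Ck}$. Thus
$$\|Bp\|\le\max_g g^\top Bp\le d\,k^{Ck}\,\Gamma.$$

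Set $u=Bp+w''$. Then $\|u\|\le k^{C_0k}$ for an absolute constant $C_0$. Let $g$ satisfy $|g^\top w''|\le\Gamma-1$. If $|g^\top w'|\le\Gamma$, then $g^\top u=g^\top w$, and this case includes every such $g$ with $|g^\top w|\le1$. If $|g^\top w'|>\Gamma$, then $g^\top u$ and $g^\top w$ both have the sign of $g^\top w'$. ∎
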